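\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.15in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\ex}{ex}
\newcommand{\hW}{\widehat W}
\newcommand{\hp}{\widehat p}
\newcommand{\bw}{\mathbf w}
\newcommand{\tod}{\stackrel{d}{\to}}
\newcommand{\topr}{\stackrel{p}{\to}}

\title{Optimal spectral tests for stochastic block models with growing
degrees: a short proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Banerjee and Ma proposed two linear spectral statistics for distinguishing
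an Erd\H{o}s--R\'enyi graph from a stochastic block model with two blocks.
Their main theorem gives the limit laws of both, and asserts that one of
them matches the power of the likelihood ratio test when
$n^2p^3\to\infty$, where $p$ is the average edge probability. We give a
short, self-contained proof. It starts from an exact walk expansion of
Chebyshev traces in which the usual leading trees have mean zero, so that
they need not be enumerated. The null and the alternative are treated
together. The proof also shows that the optimality assertion, as stated,
holds if and only if $np^2\to\infty$. Subtracting one explicit term
restores it throughout the range $n^2p^3\to\infty$.
\end{abstract}

\section{Introduction}

The stochastic block model \cite{HLL} is the basic probabilistic
description of a network with communities. In its symmetric two block
form, $n$ nodes receive independent uniform labels $\xi_i\in\{\pm1\}$.
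Given the labels, pairs are joined independently, with probability $p_n$
when their labels agree and $q_n$ when they differ. Before looking for
communities one wants to know whether there are any. With $A$ the
adjacency matrix and $p=(p_n+q_n)/2$, this is the problem
\begin{equation}\label{eq:test}
H_0:\ A\text{ is Erd\H{o}s--R\'enyi}(n,p)\qquad\text{vs.}\qquad
H_1:\ A\text{ follows the block model}.
\end{equation}
We assume throughout that
\begin{equation}\label{eq:regime}
np\to\infty,\qquad \limsup p<1,\qquad
\frac{n(p_n-q_n)}{2\sqrt{np(1-p)}}\to t\in\mathbb R .
\end{equation}
The sign of $t$ distinguishes the assortative and disassortative cases.

Following the work of Mossel, Neeman and Sly \cite{MNS} on bounded
degrees, Banerjee \cite{Ban} showed that the hypotheses are contiguous for
$|t|<1$, and that the likelihood ratio is then governed by signed cycle
counts. Banerjee and Ma \cite{BM} replaced these counts by traces of
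Chebyshev polynomials of the standardized adjacency matrix. These are
linear spectral statistics (LSSs), and are easy to compute. Their main
result, \cite[Theorem~3.5]{BM}, concerns a statistic $L_a$ built from all
degrees, stated to be optimal when $n^2p^3\to\infty$, and a statistic
$L_o$ built from odd degrees, which has nontrivial power whenever
$np\to\infty$.

Their proof first treats traces of powers. It classifies pairs of words,
enumerates unicyclic words exactly, and inverts a matrix of binomial
coefficients. Further expansions handle the alternative and the
estimation of $p$, and the limit theory of signed cycles is quoted from
\cite{Ban}. Most of what is counted cancels in the inversion. We
therefore ask whether the cancellation can be carried out first.

\subsection{Main contributions}

\begin{enumerate}
\item We prove the theorem from one identity (Lemma~\ref{lem:id}) and one
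crude counting bound (Lemma~\ref{lem:count}). A single computation covers
both hypotheses, and the estimation of $p$ is a matrix perturbation. The
limit law of the signed cycles and the bound on the power of all tests are
proved too; no result of \cite{Ban} or \cite{BM} is used. The restriction
to degrees $o(\sqrt{\log n})$ in \cite{BM} is not needed.

\item The assertion about $L_o$ is proved as stated. The assertion about
$L_a$ is false unless $np^2\to\infty$. We prove it under that condition,
and find the true limits otherwise. We also obtain the claimed limits in
the whole range $n^2p^3\to\infty$ after subtracting from $L_a$ a term
computable in $O(n^2)$ operations.
\end{enumerate}

\subsection{Related works}

Chebyshev polynomials are known to diagonalize the fluctuations of LSSs
\cite{Joh,AZ}. For entries of constant modulus their traces count
non-backtracking walks; see \cite{FS,JS}. Feldheim and Sodin \cite{FS}
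also extend this method to general entries, and their work is the closest
in spirit to ours. Our identity comes from the classical fact that
Chebyshev polynomials are the matching polynomials of cycles \cite{GG}.
Koehler and Leung \cite{KL} use a related resummation over matchings for
characteristic polynomials of dense Wigner matrices.

The counting bound is a form of the F\"uredi--Koml\'os coding \cite{FK},
which \cite{AZ,BM} use as well. The moment proof for signed cycles follows
\cite{Ban}. The bound on power combines the even subgraph expansion of
Aizenman, Lebowitz and Ruelle \cite{ALR} with Janson's second moment
argument \cite{Jan}.

Later central limit theorems for LSSs of block models and inhomogeneous
graphs include \cite{WY,HLY,ZZ}. Han, Lee and Yang \cite{HLY} obtain a
test for dense graphs by resolvent methods. Their sparse limit theorem is
on the scale $p^{-1/2}$, which is too coarse to separate the hypotheses in
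\eqref{eq:test}. The survey \cite{GM} reports further work of Banerjee and
Ma, in which an LSS of another matrix is optimal whenever $np\to\infty$;
our subject is the adjacency matrix. The term missing from \cite{BM} is
one of the tree-indexed corrections that occur at the spectral edge of
sparse matrices \cite{Lee,HHW}. We have not seen its effect on $L_a$
noted.

\subsection{Organization}

Section~\ref{sec:not} fixes notation and Section~\ref{sec:res} states the
results. Section~\ref{sec:out} explains the argument, and
Section~\ref{sec:con} concludes. Complete proofs are in
Appendices~\ref{app:comb} and~\ref{app:proofs}.

\section{Definitions and notation}\label{sec:not}

Let $J$ be the all-ones matrix, and put
\[
N=n-1,\qquad \delta=\frac1{\sqrt{Np(1-p)}},\qquad \gamma=(1-2p)\delta,
\qquad \hp=\frac1{nN}\sum_{i\ne j}A_{ij}.
\]
We take $n$ large, so that $1/N\le\delta^2\le1$. The quantities
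$\delta^2$, $n\delta^4$ and $n\delta^6$ have the orders of $1/(np)$,
$1/(np^2)$ and $1/(n^2p^3)$. Define
\[
W=\delta\bigl(A-p(J-I)\bigr),\qquad
\hW=\frac{A-\hp(J-I)}{\sqrt{n\hp(1-\hp)}} .
\]
The matrix $\hW$ is called $A_{\mathrm{cen2}}$ in \cite{BM}.

We write $\E_0,\E_1$ for expectation under $H_0,H_1$, and $\E$ in
statements valid under both. Set $\theta=0$ under $H_0$, and
$\theta=N\delta(p_n-q_n)/2\to t$ under $H_1$. For $i\ne j$,
\begin{equation}\label{eq:entry}
\begin{gathered}
|W_{ij}|\le\delta,\qquad W_{ij}^2-\frac1N=\gamma W_{ij},\\
\E[W_{ij}\mid\xi]=\frac{\theta\xi_i\xi_j}{N},\qquad
\E[W_{ij}^2\mid\xi]=\frac{1+O(\delta)}{N}.
\end{gathered}
\end{equation}
The entries $W_e$, indexed by the edges $e$ of the complete graph, are
independent given $\xi$. Unconditionally, they have the following
properties under both hypotheses.
\begin{enumerate}
\item[(I1)] Entries on vertex-disjoint graphs are independent.
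\item[(I2)] If $e$ is a pendant edge of a graph $G$, then $W_e$ has its
null law and is independent of the other entries on $G$. Hence the entries
on a tree have their joint null law.
\end{enumerate}
For (I2), average over the label of the leaf, which affects no other edge
of $G$.

The signed cycles ($k\ge3$) and signed paths are
\begin{gather*}
C_{n,k}=\sum W_{i_1i_2}W_{i_2i_3}\cdots W_{i_ki_1},\\
V_1=\frac1{\sqrt n}\sum W_{i_1i_2},\qquad
V_2=\frac1{\sqrt n}\sum W_{i_1i_2}W_{i_2i_3},
\end{gather*}
with sums over distinct indices. The cycles in \cite{BM} carry an
immaterial extra factor $(N/n)^{k/2}$. The Chebyshev polynomial $P_k$ is
defined by $P_k(z+z^{-1})=z^k+z^{-k}$. The letter $C$ denotes constants,
not always the same, that depend neither on $n$ nor on lengths of walks.

\section{Linear spectral statistics and likelihood ratio tests}
\label{sec:res}

\subsection{Joint CLT for signed cycles and paths}

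The first two theorems hold for every finite $t$.

\begin{theorem}\label{thm:clt}
Let $3\le K=o(\log(np))$, and let $(a_1,\dots,a_K)$ be a deterministic
unit vector, which may depend on $n$. Under both hypotheses,
\[
\frac{a_1V_1+a_2V_2}{\sqrt2}
+\sum_{r=3}^Ka_r\,\frac{C_{n,r}-\theta^r}{\sqrt{2r}}\ \tod\ \mathcal N(0,1).
\]
\end{theorem}

\subsection{Approximation of signed cycles by LSSs}

Let $m_k=\E_0\Tr P_k(W)$ for even $k$, and $m_k=0$ for odd $k$. For a
matrix $X$ and $k\ge3$ put
\[
R_k(X)=\Tr P_k(X)-C_{n,k}-m_k-2\gamma^2\sqrt n\,V_2\,\mathbf 1_{\{k=4\}} .
\]

\begin{theorem}\label{thm:approx}
Fix $D\ge1$ and let $X$ be $W$ or $\hW$. Under both hypotheses:
\begin{enumerate}[(i)]
\item If $K=o(\log(np))$, then
$D^K\sum_{3\le k\le K,\ k\text{ odd}}|R_k(X)|\topr0$.
\item If $n^2p^3\to\infty$ and $K=o(\log(n^2p^3))$, then
$D^K\sum_{3\le k\le K}|R_k(X)|\topr0$.
\end{enumerate}
\end{theorem}

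This is the approximation in \cite[Theorem~3.4]{BM}, made uniform in the
degree and corrected at $k=4$. Traces of powers follow by expanding
$(z+z^{-1})^k$. For example, for odd $k=o(\log(np))$, part (i) gives
$\Tr\hW^k-\sum_r\binom{k}{(k-r)/2}C_{n,r}\topr0$, where $r=3,5,\dots,k$.

\subsection{Likelihood ratio tests}

For $0<|t|<1$ and $k_n\to\infty$, the statistics of \cite{BM} are
\[
L_a=\sum_{r=3}^{k_n}\frac{t^r\Tr P_r(\hW)}{2r},\qquad
L_o=\sum_{r=1}^{k_n}\frac{t^{2r+1}\Tr P_{2r+1}(\hW)}{2(2r+1)} .
\]
We also define
\begin{gather*}
L_a^*=L_a-\frac{t^4}4\gamma^2\sqrt n\,V_2,\qquad
\mu_n=\sum_{r=3}^{k_n}\frac{t^rm_r}{2r},\\
\sigma^2=\sum_{r\ge3}\frac{t^{2r}}{2r}
=\frac12\Bigl[-\log(1-t^2)-t^2-\frac{t^4}2\Bigr],\qquad
\sigma_1^2=\sum_{r\ge3\text{ odd}}\frac{t^{2r}}{2r}
=\frac14\Bigl[\log\frac{1+t^2}{1-t^2}-2t^2\Bigr].
\end{gather*}
Say that a statistic \emph{has limits $(a,v)$} if it converges in law to
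$\mathcal N(0,v)$ under $H_0$ and to $\mathcal N(a,v)$ under $H_1$.
Rejecting for its large values at level $\alpha\in(0,1)$ then gives
asymptotic power $\Phi(-z_\alpha+a/\sqrt v)$, where $\Phi$ is the standard
normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

\begin{theorem}\label{thm:main}
Let $0<|t|<1$ and $k_n\to\infty$.
\begin{enumerate}[(i)]
\item Suppose $n^2p^3\to\infty$ and $k_n=o(\log(n^2p^3))$. Then
$L_a^*-\mu_n$ has limits $(\sigma^2,\sigma^2)$. Moreover:
\begin{enumerate}[(a)]
\item If $np^2\to\infty$, then $L_a-\mu_n$ has limits
$(\sigma^2,\sigma^2)$, and
\begin{equation}\label{eq:mu}
\mu_n=\frac{\sigma^2}2+\frac{t^4}8\Bigl(\frac1{p(1-p)}-5\Bigr)+o(1).
\end{equation}
\item If $np^2\to\lambda\in(0,\infty)$, then $L_a-\mu_n$ has limits
$(\sigma^2,\ \sigma^2+t^8/(8\lambda))$.
\item If $np^2\to0$, then $\sqrt n\,p\,(L_a-\mu_n)$ has limits
$(0,t^8/8)$.
\end{enumerate}
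\item If $k_n=o(\log(np))$, then $L_o$ has limits
$(\sigma_1^2,\sigma_1^2)$.
\item No sequence of tests of asymptotic level $\alpha$ has asymptotic
power above $\Phi(-z_\alpha+\sigma)$.
\end{enumerate}
\end{theorem}

Parts (i)(a), (ii) and (iii) give \cite[Theorem~3.5]{BM} wherever it is
true. If $np^2\not\to\infty$, then (b) or (c) applies along a subsequence,
and no deterministic centering of $L_a$ has the limits claimed there. For
$p=n^{-3/5}$, say, the test based on $L_a$ has asymptotic power $\alpha$,
while the one based on $L_a^*$ is optimal.

All three statistics take $O(n^3\log n)$ arithmetic operations. Indeed,
$P_{r+1}(x)=xP_r(x)-P_{r-1}(x)$, and
$\sqrt n\,V_2=\|W\mathbf 1\|^2-\Tr W^2$. The correction, like the
centering, uses the value of $p$ specified by \eqref{eq:test}.

\begin{remark}
The extra term can be checked by hand. With $D_i=\sum_jW_{ij}^2$, an affine
function of the degree of $i$,
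\[
\Tr P_4(W)=C_{n,4}+2\sum_i(D_i-1)^2-\sum_{i,j}W_{ij}^4 .
\]
By \eqref{eq:entry}, this is $C_{n,4}+2\gamma^2\sqrt n\,V_2$ plus an
affine function of $V_1$. The three pieces are uncorrelated under $H_0$,
and for $p\to0$ the second has variance $(8+o(1))/(np^2)$. It is lost in
the proof of \cite[Theorem~3.3]{BM}, where the sum over Wigner words,
less a multiple of the trace of the square, is asserted to have vanishing
variance.
\end{remark}

\section{Outline of proofs}\label{sec:out}

We write $\Tr P_k(W)$ exactly as a sum over closed walks, in which a
pendant edge crossed twice carries the centered factor $W_e^2-1/N$. Such
an edge kills any mean or covariance in which it occurs.

Walks that trace a graph with $v$ vertices and $e$ edges, and make $b$
crossings beyond the second crossings of the edges, contribute at most
about $C^kn^{v-e}\delta^b$. Among connected graphs, this leaves only trees
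and unicyclic graphs with $b=0$. The latter can have no pendant edge, so
they are cycles. For two walks on a tree, every pendant or shared edge is
crossed at least four times. This forces $b\ge6$, and hence a variance of
order $n\delta^6\asymp1/(n^2p^3)$. The only exception is a path with two
edges when $k=4$, which produces $V_2$.

\section{Conclusion}\label{sec:con}

When $n^2p^3\to\infty$, each Chebyshev trace of degree
$3\le k=o(\log(n^2p^3))$ is asymptotically a signed cycle plus a constant,
except in degree four. There the fluctuation of the empirical degree
variance also enters. Consequently the test of Banerjee and Ma is optimal
in this range exactly when $np^2\to\infty$, and it is optimal throughout
once that fluctuation is removed.

\appendix

\section{Preliminary combinatorics results}\label{app:comb}

Walks are taken in the complete graph on $\{1,\dots,n\}$, without loops.
The length of a walk is its number of steps.

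\subsection{A walk expansion for Chebyshev traces}

Let $w=(w_s)_{s\in\mathbb Z/k}$ be a closed walk of length $k\ge3$. A time
$s$ is a \emph{backtrack}, along the edge $\{w_s,w_{s+1}\}$, if
$w_{s-1}=w_{s+1}$. A set $M\subset\mathbb Z/k$ is \emph{separated} if it
contains no two consecutive times. Define
\[
F_w=\sum_M\Bigl(-\frac1N\Bigr)^{|M|}
\prod_{s:\ s,\,s+1\notin M}W_{w_sw_{s+1}},
\]
where $M$ runs over the separated sets of backtracks of $w$, including the
empty set.

\begin{lemma}\label{lem:id}
We have $\Tr P_k(W)=\sum_wF_w$, summed over closed walks of length $k$. If
$w$ backtracks along an edge $e$ that it crosses only twice, then $F_w$ is
$W_e^2-1/N$ times a function of the other entries on $w$.
\end{lemma}

\begin{proof}
For $x=z+z^{-1}$, the matrix
$\left(\begin{smallmatrix}x&-1\\1&0\end{smallmatrix}\right)$ has
eigenvalues $z^{\pm1}$. Expanding the trace of its $k$th power gives
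\[
P_k(x)=\sum_{M\text{ separated}}(-1)^{|M|}x^{k-2|M|}.
\]
Now fix $M$, and sum its term in $F_w$ over the walks that backtrack at
all times in $M$. Each $w_s$ with $s\in M$ takes $N$ values and does not
occur in the product. The remaining steps form an arbitrary closed walk of
length $k-2|M|$. So the sum is $(-1)^{|M|}\Tr W^{k-2|M|}$, which proves
the identity.

If $s$ is a backtrack along $e$ and $e$ is crossed only twice, then
$s\pm1$ are not backtracks. Thus $s$ can be freely added to or removed
from $M$, giving the factor $W_e^2-1/N$.
\end{proof}

\subsection{Weights of walks and their enumeration}

Let $\bw$ be a tuple of $h$ walks, not necessarily closed, with prescribed
positive lengths of sum $\ell$. The number $h$ is fixed, and constants may
depend on it. Let $G(\bw)$ be the graph that the walks trace, with
$v(\bw)$ vertices and $e(\bw)$ edges. The \emph{multiplicity} $\nu_e$ is
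the total number of crossings of the edge $e$. Put
\[
\chi(\bw)=v(\bw)-e(\bw)\le h,\qquad \ex(\bw)=\sum_e(\nu_e-2)_+,\qquad
\omega(\bw)=n^{-e(\bw)}\delta^{\ex(\bw)} .
\]
By \eqref{eq:entry} and $1/N\le\delta^2$,
\[
N^{-j}\bigl|\E[W_e^{\nu-2j}\mid\xi]\bigr|\le Cn^{-1}\delta^{(\nu-2)_+}
\qquad(\nu\ge1,\ 0\le2j\le\nu).
\]
Multiplying over edges, we obtain
\begin{equation}\label{eq:weight}
\Bigl|\E\prod_eW_e^{\nu_e}\Bigr|\le C^\ell\omega(\bw)
\qquad\text{and, for closed walks,}\qquad
\Bigl|\E\prod_{w\in\bw}F_w\Bigr|\le C^\ell\omega(\bw).
\end{equation}
Comparing edge by edge, and using $1/n\le\delta^2$ on shared edges, also
gives $\omega(w)\omega(w')\le\omega(w,w')$. Hence
\begin{equation}\label{eq:cov}
|\Cov(F_w,F_{w'})|\le C^\ell\omega(w,w').
\end{equation}

\begin{lemma}\label{lem:count}
For all integers $a$ and $b\ge0$,
\begin{equation}\label{eq:count}
\sum_{\chi(\bw)=a,\ \ex(\bw)=b}\omega(\bw)
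\le C^\ell(n/\ell^4)^a(\ell^2\delta)^b .
\end{equation}
If $\ell^2\delta\le1/2$, then, with $C$ depending also on $a$ and $b$,
\begin{equation}\label{eq:tail}
\sum_{\chi(\bw)\le a,\ \ex(\bw)\ge b}\omega(\bw)\le C^\ell n^a\delta^b .
\end{equation}
\end{lemma}

\begin{proof}
List the walks one after another, and rename the vertices $1,2,\dots$ in
order of appearance. The resulting list, of $\ell+h\le2\ell$ entries, is
the \emph{pattern}. The tuples with a given pattern have total weight at
most $n^a\delta^b$, so we count patterns.

The steps that reach an unseen vertex form a forest $T$ with at least
$v(\bw)-h$ edges. Thus at most $h-a$ edges lie outside $T$. Call an entry
\emph{new} if it is reached by the first crossing of an edge of $T$, a
\emph{return} if it is reached by the second, and \emph{free} otherwise.
Including the starting points, there are at most $f=h+2(h-a)+b$ free
entries. Cut the list just before each of them, obtaining \emph{runs},
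each a walk in $T$. Within a run, call a vertex \emph{old} if it appears
in the list no later than the first entry of the run.

Record the type of every entry and, for each run, its first vertex and its
last old vertex. We claim that this determines the pattern. Only the
returns need decoding. When a run is at a vertex $y$, every edge by which
it discovered a child of $y$ has already been crossed twice, since $T$ is
a forest. So if $y$ is not old, a return from $y$ goes to its parent. If
$y$ is old, a return uses an edge first crossed before the run, and such
an edge is available only once. Excursions to vertices that are not old
can end only where they began. The returns from old vertices therefore
trace the unique path, in the forest already decoded, from the first
vertex of the run to its last old vertex. This proves the claim.

There are thus at most $3^{2\ell}(2\ell)^{2f}$ patterns. As
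$2f=6h-4a+2b$, and the sum is empty unless $-\ell\le a\le h$ and
$b\le\ell$, this gives \eqref{eq:count}. If $\ell^2\delta\le1/2$, then
also $\ell^4/n\le1/4$, and \eqref{eq:tail} follows by summing two
geometric series.
\end{proof}

\section{Proofs of main results}\label{app:proofs}

In this appendix $K=o(\log(np))$. This covers $K=o(\log(n^2p^3))$, since
$n^2p^3\le(np)^2$. Thus $C^K\delta\to0$ for every $C$, and
\eqref{eq:tail} applies whenever $\ell=O(K)$.

\subsection{Proof of Theorem \ref{thm:clt}}

We compare $V_1,V_2,C_{n,3},\dots,C_{n,K}$ with independent Gaussians, of
law $\mathcal N(0,2)$ for $V_i$ and $\mathcal N(\theta^r,2r)$ for
$C_{n,r}$. It suffices to show that mixed moments of each fixed order $h$
agree up to $O(C^K\delta)$. Indeed, each moment of the sum in the theorem
is a combination of these with coefficients of total size at most $C^K$,
and so it converges to the standard normal moment.

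A mixed moment with $j$ factors $V_i$ equals
$n^{-j/2}\sum_{\bw}\E\prod_eW_e^{\nu_e}$, where $\bw$ consists of $j$
paths and $h-j$ cycles. By (I1), the expectation factors over the
components of $G(\bw)$. A tree component contains only paths, and by (I2)
it gives zero unless each of its edges is covered at least twice. So a
nonzero term has at most $j/2$ tree components, and $\chi\le j/2$. By
\eqref{eq:weight} and \eqref{eq:tail}, the terms with $\chi<j/2$ or
$\ex\ge1$ contribute $O(C^K(n^{-1/2}+\delta))=O(C^K\delta)$.

In the other nonzero terms, each tree component consists of two paths with
the same edges. Each remaining component is a union of cycles with as many
vertices as edges, so it is one cycle, covered once or twice. These terms
are indexed by partitions of the $h$ factors into single cycles and pairs
of identical statistics.

Given the partition, the $v$ distinct vertices can be chosen in
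$n^v(1+O(K^2/n))$ ways. The second member of a pair can retrace the first
in $2$ ways for a path, and in $2r$ ways for an $r$-cycle. The products
$\xi_i\xi_{i'}$ multiply to $1$ around a cycle. So by \eqref{eq:entry}, up
to a factor $1+O(K\delta)$, a single $r$-cycle contributes $\theta^r$, a
pair of $r$-cycles $2r$, and a pair of paths $2$. The sum over partitions
is Wick's formula for the Gaussian moment. \qed

\subsection{Proof of Theorem \ref{thm:approx}}

For $X=W$ the theorem follows from the next bound and Markov's inequality.

\begin{proposition}\label{prop:L2}
Let $3\le k\le K$. For odd $k$, $\E R_k(W)^2\le C^k\delta$. For even $k$,
$\E R_k(W)^2\le C^k(\delta+n\delta^6)$ and $|m_k|\le C^kn\delta^2$.
\end{proposition}

\begin{proof}
In Lemma~\ref{lem:id}, the walks with $k$ distinct vertices sum to
$C_{n,k}$. For $k=4$, the walks with three vertices are $(i,j,i,l)$ and
$(j,i,l,i)$. Each has
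\[
F_w=(W_{ij}^2-1/N)(W_{il}^2-1/N)=\gamma^2W_{ji}W_{il},
\]
so they sum to $2\gamma^2\sqrt n\,V_2$. Remove these two families, and let
$S=R_k(W)+m_k$ be the sum of the remaining $F_w$. The removed sums have
null mean zero, so $m_k=\E_0S$ for even $k$.

We treat $\E S=\sum\E F_w$ and $\Var S=\sum\Cov(F_w,F_{w'})$ together,
writing $\bw$ for $w$ or $(w,w')$, and $G$ for $G(\bw)$. By (I1), we may
assume that $G$ is connected. A closed walk crosses a pendant edge an even
number of times. If such an edge has multiplicity two, then just one walk
uses it, and backtracks along it. The term then vanishes, by
Lemma~\ref{lem:id} and (I2). So we may also assume that
\begin{equation}\label{eq:leaf}
\text{every pendant edge of $G$ has multiplicity at least four.}
\end{equation}
By \eqref{eq:weight}, \eqref{eq:cov} and \eqref{eq:tail}, the terms with
$\chi\le-1$, or with $\chi=0$ and $\ex\ge1$, total $O(C^k\delta)$. Two
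cases remain.

\medskip\noindent\emph{Case 1: $\chi=0$ and $\ex=0$.}
By \eqref{eq:leaf}, $G$ has no pendant edge, so it is a cycle. A closed
walk in a cycle crosses all edges of the cycle with the same parity, and
walks crossing each edge once have been removed. Hence each walk crosses
each of its edges exactly twice. In particular $k$ is even, and the walks
of a pair share no edge. Each monomial of $F_w$ or $F_wF_{w'}$ now has one
factor $W_e^2$ or $-1/N$ for each edge. By \eqref{eq:entry}, the term
differs from its null value by $O(C^k\delta\,\omega(\bw))$, and these
differences total $O(C^k\delta)$. The null values vanish for pairs, by
independence, and total $O(C^k)$ for single walks.

\medskip\noindent\emph{Case 2: $\chi=1$.}
Now $G$ is a tree. Each walk crosses each edge an even number of times, so
$k$ and $\ex$ are even. By (I2), the term equals its null value. Single
walks have $\ex\ge2$ by \eqref{eq:leaf}, and total $O(C^kn\delta^2)$.

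A pair contributes only if its walks share an edge. We claim that then
$\ex\ge6$, so that pairs total $O(C^kn\delta^6)$. Suppose $\ex\le4$. At
most two edges have multiplicity four or more, and they include all
pendant edges and all shared edges. So $G$ is a path, and an end edge is
shared. One of the walks, say $w$, also reaches the other end, and
therefore crosses every edge of $G$ at least twice. Each step of $w'$ then
adds one to $\ex$, whence $k\le\ex\le4$. It follows that $k=\ex=4$, and
$G$ has $(2k-\ex)/2=2$ edges. But then $w$ is one of the removed walks.
This proves the claim.

\medskip
For odd $k$ neither case occurs, so $\E S$ and $\Var S$ are
$O(C^k\delta)$. For even $k$ we have shown that
$\E S-\E_0S=O(C^k\delta)$, that $\Var S\le C^k(\delta+n\delta^6)$, and
that $|\E_0S|\le C^k(1+n\delta^2)$. As $n\delta^2\ge1$, the proposition
follows.
\end{proof}

It remains to replace $W$ by $\hW$. We have
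$\delta(\hp-p)=V_1/(\sqrt nN)$ and $V_1=O_P(1)$. Hence $\hW=uW+B$, where
\[
u=\Bigl(\frac{Np(1-p)}{n\hp(1-\hp)}\Bigr)^{1/2}
=1+O_P\Bigl(\frac\delta{\sqrt n}\Bigr),\qquad
B=-\frac{uV_1}{\sqrt nN}(J-I).
\]

\medskip\noindent\emph{Step 1: removing $B$.}
The trace norm of $B$ is $\|B\|_1=2u|V_1|/\sqrt n=O_P(n^{-1/2})$. For the
operator norm of $W$, take $\ell=2\lceil\log n\rceil$ and $h=1$ in
\eqref{eq:weight} and \eqref{eq:count}. This gives
$\E\Tr W^\ell\le nC^\ell(1+\ell^2\delta)^\ell$, so
$\|W\|\le C(1+\delta\log^2n)$ with probability tending to one.
Telescoping each power, we get for all $k\le K$
\[
|\Tr P_k(uW+B)-\Tr P_k(uW)|\le\|B\|_1\,C^K(1+\|uW\|+\|B\|)^K .
\]
Now $C^K(1+\delta\log^2n)^K=n^{o(1)}$. Indeed, $K=o(\log n)$ always, and
$K=o(\log\log n)$ along those $n$ with $\delta\log^2n>1$. The error is
therefore $O_P(n^{-1/2+o(1)})$, even after summing over $k$ and
multiplying by $D^K$.

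\medskip\noindent\emph{Step 2: removing $u$.}
Use the basis $Q_0=1$, $Q_1=x$, $Q_2=x^2-1$ and $Q_j=P_j$ for $j\ge3$ to
write
\[
P_k(ux)-P_k(x)=\sum_{j\le k,\ j\equiv k\ (\mathrm{mod}\ 2)}c_j(u)Q_j(x).
\]
Each $c_j$ is a polynomial of degree at most $k$, with coefficients
bounded by $C^k$, and $c_j(1)=0$. So $|c_j(u)|\le C^k|u-1|$ when
$|u-1|\le1$.

The constant term is smaller. Let $\rho$ be the semicircle law on
$[-2,2]$, with orthonormal polynomials
$U_j(2\cos\phi)=\sin((j+1)\phi)/\sin\phi$. Then $Q_1=U_1$, $Q_2=U_2$,
$P_j=U_j-U_{j-2}$ and $P_k'=kU_{k-1}$. Thus $\int Q_j\,d\rho=0$ for
$j\ge1$, and for $k\ge3$
\[
c_0(u)=\int P_k(ux)\,d\rho(x),\qquad c_0'(1)=k\int U_1U_{k-1}\,d\rho=0 .
\]
Hence $|c_0(u)|\le C^k(u-1)^2$.

Next, $\Tr Q_0(W)=n$, $\Tr Q_1(W)=0$ and $\Tr Q_2(W)=\gamma\sqrt n\,V_1$.
The moment computation for Theorem~\ref{thm:clt} gives $\E V_i^2\le C$ and
$\E C_{n,j}^2\le C^K$. So Proposition~\ref{prop:L2} bounds
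$\E|\Tr Q_j(W)|$ by $C^K$ for odd $j\le K$, and by $C^Kn\delta^2$ for even
$j$ with $2\le j\le K$. The differences $|\Tr P_k(uW)-\Tr P_k(W)|$
therefore sum to $O_P(C^K\delta/\sqrt n)$ over odd $k\le K$, and to
$O_P(C^K(\delta^2+\sqrt n\,\delta^3))$ over even $k\le K$. After
multiplication by $D^K$, the first bound tends to zero in both parts of
the theorem, and the second does so in part (ii). \qed

\subsection{Proof of Theorem \ref{thm:main}}

\subsubsection{The limits in parts (i) and (ii)}

Let $Z_n=\sum_{r=3}^{k_n}t^rC_{n,r}/(2r)$. Under $H_1$ we have
$\sum_{r=3}^{k_n}(t\theta)^r/(2r)\to\sigma^2$. By Theorem~\ref{thm:clt}
and the Cram\'er--Wold device, $Z_n$ has limits $(\sigma^2,\sigma^2)$,
$V_2$ has limits $(0,2)$, and the two are asymptotically independent under
both hypotheses. Theorem~\ref{thm:approx}(ii) gives
\[
L_a-\mu_n=Z_n+\frac{t^4}4\gamma^2\sqrt n\,V_2+o_P(1).
\]
Here $n\gamma^4=O(1/(np^2))$, and $n\gamma^4\sim1/(np^2)$ if $p\to0$. All
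the limits in (i) follow. Part (ii) follows in the same way from
Theorem~\ref{thm:approx}(i), with $K=2k_n+1$.

\subsubsection{The formula \eqref{eq:mu}}

For $k=4$, the sum $S$ consists of the walks $(i,j,i,j)$, so
\[
m_4=nN\,\E_0\Bigl[W_{12}^4-\frac4NW_{12}^2+\frac2{N^2}\Bigr]
=n\gamma^2-\frac nN=\frac1{p(1-p)}-5+o(1).
\]
For even $k\ge6$, return to the single walks in
Proposition~\ref{prop:L2}. By Lemma~\ref{lem:id}, $\E_0F_w=0$ if $w$
backtracks along an edge of multiplicity two. In Case~1 this leaves the
walks that go twice around a cycle, which contribute $1+O(k^2/n)$.

In Case~2, $\ex=2$ would force $G$ to be one edge and $k=4$. The walks
with $\ex\ge6$ contribute $O(C^kn\delta^6)$. If $\ex=4$, then $G$ is a
path, and at most eight steps lie on edges of multiplicity above two. So
there are at most eight backtracks, and on a path their times determine
the pattern. We thus have $O(k^8)$ patterns, each with at most $nN^{e(w)}$
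walks, and $|\E_0F_w|\le2^8N^{-e(w)}\delta^4$. Altogether
\[
m_k=1+O(k^8n\delta^4)+O\bigl(C^k(\delta+n\delta^6)\bigr).
\]
Multiply by $t^k/(2k)$ and sum. Since $n\delta^4\to0$, $|t|<1$ and
$\sum_{k\ge6\text{ even}}t^k/(2k)=\sigma^2/2$, we obtain \eqref{eq:mu}.

\subsubsection{Proof of part (iii)}

Let $\theta$ take its value under $H_1$. The likelihood ratio is
\[
\Lambda=2^{-n}\sum_\xi\prod_{i<j}(1+\theta\xi_i\xi_jW_{ij})
=\sum_H\theta^{|H|}\prod_{e\in H}W_e,
\]
where $H$ runs over the edge sets with all degrees even. Each such $H$ is
an edge-disjoint union of cycles $\Gamma$, and there are at most
$N^r/(2r)$ cycles of length $r$. By orthogonality,
\[
\E_0\Lambda^2=\sum_H\Bigl(\frac{\theta^2}N\Bigr)^{|H|}
\le\prod_\Gamma\Bigl(1+\Bigl(\frac{\theta^2}N\Bigr)^{|\Gamma|}\Bigr)
\le\exp\sum_{r\ge3}\frac{\theta^{2r}}{2r}\ \to\ e^{\sigma^2}.
\]
Let $Z\sim\mathcal N(0,\sigma^2)$ and $Y=e^{Z-\sigma^2/2}$, so that
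$\E Y^2=e^{\sigma^2}$. For bounded continuous $g$, the limits of $Z_n$
give $\E_0[\Lambda g(Z_n)]=\E_1g(Z_n)\to\E[Yg(Z)]$. Expanding the square,
\[
\limsup\E_0(\Lambda-g(Z_n))^2\le\E(Y-g(Z))^2 .
\]
The right side can be made arbitrarily small by the choice of $g$. Hence
$\E_0(\Lambda-\kappa)_+\to\E(Y-\kappa)_+$ for every $\kappa$. Take
$\kappa=e^{\sigma z_\alpha-\sigma^2/2}$. A test $\varphi_n\in[0,1]$
satisfies $\E_1\varphi_n\le\E_0(\Lambda-\kappa)_++\kappa\E_0\varphi_n$. If
$\limsup\E_0\varphi_n\le\alpha$, it follows that
\[
\limsup\E_1\varphi_n\le\E(Y-\kappa)_++\kappa\alpha
=\E\bigl[Y\mathbf 1_{\{Z>\sigma z_\alpha\}}\bigr]=\Phi(-z_\alpha+\sigma).
\]
This completes the proof. \qed

\end{document}
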